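# Lifting random permutations to unitary designs of every order at near-optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to factors polylogarithmic in $N$, $k$ and the inverse error, how many queries to random permutations are needed to implement a unitary $k$-design in dimension $N=2^n$. The answer is $1+\sqrt{\min\{k,N^2\}/N}$. Our construction attains this bound in queries and in gates, for every $k$, and it also works with a random Boolean oracle. It is secure against adaptive controlled, inverse, conjugate and transpose queries. It matches a lower bound of Huang, Ramkumar and Wright across the whole range $N\le k\le N^2$. For isometries from $r$ to $N$ dimensions, we show that the answer is $1+\sqrt{\min\{k,rN\}/N}$, again up to polylogarithmic factors. The construction is a random walk of many small steps on the unitary group, which Hamiltonian simulation traverses in roughly the square root of its length. Each step is built from random phased permutations and Hadamard gates. The analysis combines an uncertainty principle for the tensors fixed by all phased permutations with a product formula for characters.

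## 1 Introduction

The standard way to build a pseudorandom unitary (PRU) [JLS18] is to start from classical randomness. A short quantum circuit calls a random function or permutation, and one proves that the resulting unitary resembles a Haar unitary when used $k$ times. The classical oracle is then replaced by a pseudorandom one. Chen, Bouland, Brandão, Docter, Hayden and Xu [CBB+24] described this as *lifting* random permutations to random unitaries. Their lift, a product of exponentiated sums of phased permutations, reaches $k\approx N^{1/8}$ in dimension $N$. The construction of [MPSY24, MH25] reaches $k\approx\sqrt N$.

How much Haar randomness can a lift produce from $q$ oracle calls? Brakerski and Yuen [BY26] asked whether security could be made independent of the dimension, as it can for states [BS20]. Huang, Ramkumar and Wright [HRW26] showed that this is impossible for query-efficient lifts: reaching $k=N^{1+\gamma}$ requires $q\ge N^{\min\{\gamma,1\}/2}/\mathrm{poly}(n)$. They also reached $k=\Theta(N)$ with $\mathrm{poly}(n)$ queries, using fixed intermediate unitaries that are not known to have small circuits. Their results leave open whether the lower bound can be attained for any $\gamma>0$.

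We show that it can be attained for every $\gamma$, and that the gate count can be as small as the query count. Throughout, the oracle is a family of independent uniform permutations of $[M]$, with inverses. The case $M=N$ is the setting of [CBB+24], and the case $M=2$ is a random Boolean function. The notation $\tilde O$ hides factors polylogarithmic in $N$, $k$ and $1/\epsilon$.

**Theorem 1.1 (The cost of a unitary design).** *Let $N=2^n$, $M\in\{2,N\}$, $k\ge2$ and $0<\epsilon\le1/16$. There is a circuit with*
$$\tilde O\Big(1+\sqrt{\min\{k,N^2\}/N}\Big)$$
*oracle queries and gates that no algorithm can distinguish from a Haar unitary with advantage above $\epsilon$ in $k$ uses. The uses may be adaptive, controlled, inverted, conjugated or transposed. Conversely, security against $k$ parallel forward uses already requires $\Omega\big((1+\sqrt{\min\{k,N^2\}/N})/\log M\big)$ queries.*

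For $k=O(N)$ the circuit has $\mathrm{poly}(n,\log(1/\epsilon))$ gates, which also answers the efficiency question raised in [HRW26]. Theorem 1.1 is one end of a tradeoff that connects unitaries to states.

**Theorem 1.2 (The cost of a random isometry).** *With the same parameters and $1\le r\le N$, a Haar isometry $\mathbb C^r\to\mathbb C^N$ can be imitated for $k$ adaptive forward uses, with advantage at most $\epsilon$, using*
$$\tilde O\Big(1+\sqrt{\min\{k,rN\}/N}\Big)$$
*queries and gates. Conversely, $\Omega\big((1+\sqrt{\min\{k,rN\}/N})/\log M\big)$ queries are necessary, even for parallel uses and for circuits that discard garbage.*

At $r=1$ this recovers the scalability of random states [BS20]. Ignoring logarithms, the two theorems say the following.

> *With $q$ queries one can lift to $Nq^2$ moments of the Haar measure and no more, until $Nq^2$ reaches the number of parameters of the object.*

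### 1.1 Main results

As in [CBB+24], the basic object is a random phased permutation $Z$: a uniform permutation matrix times a diagonal matrix of independent uniform phases. Let $H$ be the $n$-qubit Hadamard transform. From independent copies of $Z$, form
$$S:=Z_0HZ_1H\cdots HZ_{2L},\qquad A:=SDS^\dagger,\qquad D:=\frac1N\,\mathrm{diag}\Big(\frac{N+1}2-x\Big)_{x=1}^N. \tag{1.1}$$
Our ensemble is the ordered product
$$V:=\zeta\prod_{h=1}^{\ell}\ \prod_{j=0}^{j_*}\ \prod_{a=1}^{m}\exp\Big(\frac{i\,2^{-j}}{\sqrt m}\,A^{(h,j,a)}\Big), \tag{1.2}$$
where the $A^{(h,j,a)}$ are independent copies of $A$ and $\zeta$ is a uniform phase. The parameters $L,\ell,j_*$ are $O(\log(Nk/\epsilon))$, and $m$ is $\tilde O(1+\min\{k,rN\}/N)$. For $n$ below an absolute constant we sample a Haar unitary directly instead.

We prove that $V$ is close in total variation to an *exact* design. This is why all types of queries can be treated together.

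**Definition 1.3 (Exact designs).** A random $U\in\mathrm U(N)$ is an *exact $(k,r)$-design* if its law is invariant under global phases and the following holds for every isometry $J:\mathbb C^r\to\mathbb C^N$. Each polynomial of total degree at most $2k$ in the entries of $UJ$ and their conjugates has its Haar expectation. An *exact $k$-design* is an exact $(k,N)$-design.

**Theorem 1.4 (Construction).** *Let $N=2^n$, $M\in\{2,N\}$, $1\le r\le N$, $k\ge1$ and $0<\epsilon<1/2$. There is an oracle circuit with $\tilde O(1+\sqrt{\min\{k,rN\}/N})$ queries and one- and two-qubit gates such that:*

1. *for every oracle $\pi$, it implements a unitary $V_\pi$ cleanly to error $\epsilon$;*
2. *a random $\pi$ can be coupled to an exact $(k,r)$-design $U$ so that $\|V_\pi-U\|\le\epsilon$ with probability at least $1-\epsilon$.*

**Theorem 1.5 (Lower bound).** *Suppose a circuit making $q$ queries to random permutations of $[M]$, with $M\ge2$, implements a channel from $\mathbb C^r$ to $\mathbb C^N$, where $r\le N$. Let $\rho_\pi$ be its normalized Choi state. Suppose $9\le k\le rN/e^2$, and that $\mathbb E\rho_\pi^{\otimes k}$ is within trace distance $1/16$ of the corresponding state for a Haar isometry. Then*
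$$q\ \ge\ \frac1{256\ln M}\sqrt{\frac kN}\,\ln\frac{rN}k .$$

For $r=N$ and $M=2$, Theorem 1.5 is due to [HRW26] up to a $\mathrm{poly}(n)$ factor. Our proof removes that loss and covers isometries. The main new result is Theorem 1.4.

Once $k\ge rN$, the cost grows only polylogarithmically in $k$. We can therefore approximate the Haar measure itself.

**Corollary 1.6 (Sampling the Haar measure).** *For $M\in\{2,N\}$, there is a circuit with $\sqrt r\,\mathrm{polylog}(N/\epsilon)$ queries and gates that implements a unitary $V_\pi$ cleanly to error $\epsilon$ and has the following property. For each fixed isometry $J:\mathbb C^r\to\mathbb C^N$, the oracle can be coupled to a Haar unitary $U$ so that $\|(V_\pi-U)J\|\le\epsilon$ with probability at least $1-\epsilon$.*

At $r=N$ this shows that the $\sqrt N/\mathrm{poly}(n)$ lower bound of [HRW26] for random-oracle unitary synthesis is tight up to $\mathrm{poly}(n)$ factors.

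**Corollary 1.7 (Pseudorandom unitaries).** *Take the circuit of Theorem 1.1 with $M=2$, let $G$ be its size, and replace its oracle by a keyed function family $F$. Any $k$-use distinguisher from Haar with advantage $\alpha$ gives a distinguisher between $F$ and a random function with advantage at least $\alpha-\epsilon$. The reduction adds $O(kG)$ gates and superposition queries.*

*Proof.* Answer each use by running the circuit, or its controlled, reversed or conjugated version, on the given function. Then apply Theorem 1.1. ∎

We have not optimized the polylogarithmic factors, and they are large.

### 1.2 Proof idea

The starting point is a feature of the ensemble of [CBB+24]. The exponential of $m^{-1/2}\sum_{a\le m}(Z_a+Z_a^\dagger)$ depends on about $Nm$ random numbers, yet it costs only about $\sqrt m$ queries. The designs in that paper take $m=2$. We take $m$ large and aim to turn all of this randomness into moments.

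#### 1.2.1 From a sum to an ordered product

We replace the exponential of a sum by the ordered product $\prod_a\exp(iA^{(a)}/\sqrt m)$. This is evolution under a time-dependent Hamiltonian for time $\sqrt m$, so it still costs about $\sqrt m$ queries. It is also a random walk, so its averages in each irreducible representation multiply.

#### 1.2.2 Bias that decays with the level

Call a representation *level $d$* if it first occurs in $U^{\otimes d}\otimes\bar U^{\otimes d}$. Its dimension is at most $N^{2d}$. If the average of an ensemble has norm at most $N^{-Cd}$ on each level $d\le k$, a small perturbation makes the ensemble an exact design. A constant spectral gap would need about $k\log N$ repetitions to give this much decay.

We show instead that a single step of size $\theta$ contracts a representation by $\exp(-\Omega(\theta^2\kappa))$, where $\kappa\ge d$ is the normalized Casimir eigenvalue. This holds whenever $\theta^2\kappa$ is at most a constant times the design order of $S$. The equally spaced spectrum of $D$ makes the relevant character an explicit product. The step sizes $2^{-j}/\sqrt m$ ensure that every representation meets a scale suited to it. If $S$ is a design of order $t$, then $m$ steps handle all levels up to about $mt$.

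#### 1.2.3 A base design of nearly linear order

It remains to make $t$ nearly $N$. The tensors fixed by all phased permutations are spanned by the balanced partition diagrams of [CBB+24]. We show that on level $d$, such a tensor lies almost entirely on strings with at most $3d/4$ distinct labels. The matrix $HZH$ moves almost all weight off small sets of labels, and it does so on each of the $2d$ tensor legs. This gain outweighs the number of possible label sets up to $d=N/\mathrm{polylog}\,N$.

### 1.3 Road map

Section 2 fixes notation, and Section 3 states the known results we use. Section 4 proves the rounding lemma, constructs the base design and analyzes one small step. Section 5 proves the main results. Appendix A gives the circuit.

### 1.4 Related work

The closest work is [HRW26]. Its construction is also analyzed by bounding the bias on each irreducible representation, with Haar-typical fixed unitaries between the phase layers. Our lower bound uses two-sided query weights like theirs, but combines them through the Holevo information. Hhan [Hha26] uses derivatives with respect to the oracle for a different separation.

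Exponentials of sums of matrices $SDS^\dagger$, with $S$ a low-order design, were introduced in [CDX+24]. Random walks analyzed through the Casimir operator appear in [HLT24], and gaps independent of $k$ are proved in [BH26]. Products of random phases and Hadamard transforms are studied in [NHKW17, JLS18, GKT26]. See [BOS26] for an account of the $\sqrt N$ barrier for gate-efficient constructions. Pseudorandom isometries and state scramblers were introduced in [AGKL24, LQS+24].

Rounding an approximate design to an exact one is an idea from classical pseudorandomness [AGM03, AL13]. It is applied to permutations in [CBB+24], and a reweighting version for unitaries appears in [DCM26]. Finally, a recent preprint [OAI26] gives constant-error unitary synthesis in polynomial time from a *structured* oracle. Our bounds concern uniformly random oracles.

## 2 Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{TD}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Entropies are in nats. The letters $c,C,C_1$ denote positive absolute constants.

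### 2.1 Oracle circuits

The oracle $\pi=(\pi_j)_j$ is a finite family of independent uniform permutations of $[M]$. A query applies $O_\pi|j,x\rangle=|j,\pi_j(x)\rangle$ or its inverse, possibly with a control. All other gates are fixed, and the same oracle serves every use of the circuit.

A circuit $C_\pi$ implements $V$ *cleanly to error $\epsilon$* if $\|C_\pi|\psi\rangle|0\rangle-V|\psi\rangle|0\rangle\|\le\epsilon$ for all unit vectors $\psi$. The lower bound does not assume clean implementation.

### 2.2 Representations of the unitary group

The irreducible representations $R_\lambda$ of $\mathrm U(N)$ are indexed by integer vectors $\lambda_1\ge\dots\ge\lambda_N$. We call $\lambda$ *balanced* if $\sum_x\lambda_x=0$. For balanced $\lambda$, define
$$d(\lambda):=\sum_x\max\{\lambda_x,0\},\qquad \kappa(\lambda):=\frac1N\Big(\sum_x\lambda_x^2+\sum_{x<y}(\lambda_x-\lambda_y)\Big).$$
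We call $d(\lambda)$ the *level*. Let $\Lambda_{k,r}$ be the set of balanced $\lambda$ with $1\le d(\lambda)\le k$ that have at most $r$ positive and at most $r$ negative entries. This set is closed under taking duals.

## 3 Preliminaries

### 3.1 Facts from representation theory

We use the following standard facts; see [GW09].

**Mixed tensors.** A balanced $\lambda$ of level $d$ occurs in $U^{\otimes d}\otimes\bar U^{\otimes d}$ and does not occur in $U^{\otimes(d-1)}\otimes\bar U^{\otimes(d-1)}$. By Schur's lemma, its vectors in the first space are *traceless*: contracting any $U$-leg with any $\bar U$-leg gives zero. Counting dimensions also gives
$$\sum_{d(\lambda)=d}(\dim\lambda)^2\le N^{4d}. \tag{3.1}$$

**Weyl's formulas.** For $x<y$ put $a_{xy}=\lambda_x-\lambda_y+y-x$ and $b_{xy}=y-x$. Then $\dim\lambda=\prod_{x<y}a_{xy}/b_{xy}$. With $\mathrm{sh}(u):=\sinh(u)/u$,
$$\frac{\operatorname{tr}R_\lambda(e^{zD})}{\dim\lambda}=\prod_{x<y}\frac{\mathrm{sh}(za_{xy}/2N)}{\mathrm{sh}(zb_{xy}/2N)} \tag{3.2}$$
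whenever the denominator is nonzero.

There are at most $(2k+1)^{2r}$ elements of $\Lambda_{k,r}$. For each of them, at most $2r(N-1)$ factors $a_{xy}/b_{xy}$ differ from $1$, and each factor is at most $2k+1$. Hence
$$\sum_{\lambda\in\Lambda_{k,r}}(\dim\lambda)^2\le(2k+1)^{4rN}. \tag{3.3}$$

For balanced $\lambda$ of level $d$, we also have
$$\sum_{x<y}(a_{xy}^2-b_{xy}^2)=N^2\kappa(\lambda),\qquad d\le\kappa(\lambda)\le3d^2. \tag{3.4}$$
The identity follows by expanding the squares. For the lower bound, the pairs with $\lambda_x>0\ge\lambda_y$ contribute exactly $Nd$ to $\sum_{x<y}(\lambda_x-\lambda_y)$. For the upper bound, that sum is at most $2dN$, and $\sum_x\lambda_x^2\le2d^2$.

**Lemma 3.1 (Criterion for exact designs).** *If the law of $U$ is phase invariant and $\mathbb ER_\lambda(U)=0$ for all $\lambda\in\Lambda_{k,r}$, then $U$ is an exact $(k,r)$-design.*

*Proof.* By phase invariance, only polynomials of bidegree $(j,j)$ in $UJ$ and its conjugate matter, with $j\le k$. These are combinations of matrix coefficients of balanced representations of level at most $k$. They are right-invariant under the stabilizer $\mathrm U(N-r)$ of $J$, so only representations with a $\mathrm U(N-r)$-fixed vector appear. By the interlacing branching rule, these have at most $r$ positive and at most $r$ negative entries. ∎

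### 3.2 Two inequalities

**Lemma 3.2 (Rudelson and Vershynin [RV08]).** *Let $y_1,\dots,y_N\in\mathbb C^{2N}$ have entries of modulus at most $1$, and let $\xi_x$ be independent uniform signs. Write $y^I$ for the restriction of $y$ to a coordinate set $I$. For $2\le s\le2N$,*
$$\mathbb E\max_{|I|\le s}\Big\|\sum_x\xi_x\,y_x^I(y_x^I)^\dagger\Big\|\le C\sqrt s\,\log^2(2N)\,\Big\|\sum_xy_xy_x^\dagger\Big\|^{1/2}.$$

**Lemma 3.3 (Audenaert [Aud14]).** *For states $\rho,\sigma$ and $0<\alpha<1$, the relative entropy satisfies*
$$\mathrm D\big(\rho\,\|\,\alpha\rho+(1-\alpha)\sigma\big)\le\ln(1/\alpha)\,\mathrm{TD}(\rho,\sigma).$$

## 4 New lemmas

### 4.1 Rounding to an exact design

The following is a unitary version of the correction argument in [AGM03, AL13].

**Lemma 4.1 (Rounding).** *Let $\mu$ be a phase-invariant probability measure on $\mathrm U(N)$, and put $\hat\mu(\lambda)=\int R_\lambda\,d\mu$. If*
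$$\sum_{\lambda\in\Lambda_{k,r}}(\dim\lambda)^2\,\|\hat\mu(\lambda)\|\le w,$$
*then $\mu$ is within total variation distance $w$ of an exact $(k,r)$-design.*

*Proof.* Let $f(U)=\sum_{\lambda\in\Lambda_{k,r}}\dim\lambda\cdot\operatorname{tr}[\hat\mu(\lambda)R_\lambda(U)^\dagger]$. This function is real because $\Lambda_{k,r}$ is closed under duals. It is phase invariant and satisfies $|f|\le w$. By Schur orthogonality, $\int f\,dU=0$ and $\int fR_\lambda\,dU=\hat\mu(\lambda)$ for $\lambda\in\Lambda_{k,r}$. Therefore
$$\nu:=\frac{\mu+(w-f)\,dU}{1+w}$$
is a phase-invariant probability measure with $\hat\nu(\lambda)=0$ on $\Lambda_{k,r}$. Since $\nu\ge\mu/(1+w)$, it is within $w$ of $\mu$. Lemma 3.1 finishes the proof. ∎

### 4.2 Traceless invariants use few labels

Let $Q_s$ be the projector onto the basis strings in $[N]^{2d}$ that contain at most $s$ distinct labels.

**Lemma 4.2 (Few labels).** *Let $1\le d\le N/44$. Let $\psi$ be a traceless unit vector fixed by $Z^{\otimes d}\otimes\bar Z^{\otimes d}$ for every phased permutation $Z$. Then*
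$$\|(1-Q_{\lfloor3d/4\rfloor})\psi\|\le(44d/N)^{d/8}.$$

*Proof.* Each string determines a partition $\Pi$ of the $2d$ legs into blocks of equal labels. Invariance under diagonal phases forces each block $B$ to have the same number $n_B$ of $U$-legs as of $\bar U$-legs. Invariance under permutations forces the amplitude to depend only on $\Pi$.

If $\Pi$ has $b$ blocks, it corresponds to $(N)_b=N(N-1)\cdots(N-b+1)$ strings. Write the amplitude of each as $\alpha(\Pi)/\sqrt{(N)_b}$, so that $\sum_\Pi|\alpha(\Pi)|^2=1$.

Call a block with $n_B=1$ a *pair*. Suppose $\{u,u'\}$ is a pair of $\Pi$. For each other block $B$, let $\Pi_B$ be obtained by merging $\{u,u'\}$ into $B$. Fix distinct labels on the other $b-1$ blocks and contract $u$ with $u'$. Exactly $N-b+1$ values of the contracted label give the partition $\Pi$, and each remaining value gives one $\Pi_B$. Tracelessness therefore says
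$$\sqrt{N-b+1}\;\alpha(\Pi)=-\sum_B\alpha(\Pi_B).$$
We have $\sum_Bn_B\le d$ and $N-b+1\ge N/2$. Cauchy–Schwarz with weights $n_B$ gives
$$|\alpha(\Pi)|^2\le\frac{2d}N\sum_B\frac{|\alpha(\Pi_B)|^2}{n_B}. \tag{4.1}$$

Let $W_j$ be the total weight $\sum|\alpha(\Pi)|^2$ of partitions with at least $j$ pairs, so that $W_j=1$ for $j\le0$. For $j\ge1$, sum (4.1) over all such partitions and over all their pairs. The left side is at least $jW_j$.

A partition $\Pi'$ appearing on the right has at least $j-2$ pairs. It appears at most once for each choice of legs $u,u'$ inside one of its blocks $B'$ with $n_{B'}\ge2$. Its total coefficient, apart from the factor $2d/N$, is thus at most
$$\sum_{B':\,n_{B'}\ge2}\frac{n_{B'}^2}{n_{B'}-1}\le2d.$$
Hence
$$W_j\le\frac{4d^2}{jN}\,W_{j-2}. \tag{4.2}$$

A partition with $b>3d/4$ blocks has at least $2b-d>d/2$ pairs. Take $j=\lfloor d/2\rfloor+1$ and apply (4.2) a total of $h=\lceil j/2\rceil\ge d/4$ times. Using $j!!\ge h!\ge(h/e)^h$,
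$$W_j\le\Big(\frac{4ed^2}{hN}\Big)^h\le\Big(\frac{44d}N\Big)^{d/4}.$$
Taking the square root proves the claim. ∎

### 4.3 A base design of order $N/\mathrm{polylog}\,N$

For a unitary $T$, let $\delta_s(T)$ be the largest norm of a submatrix with at most $s$ rows and $s$ columns. Call $T$ *spreading* if
$$\delta_s(T)^2\le C_1n^6s/N\qquad\text{for all }1\le s\le N.$$

**Lemma 4.3.** *For a suitable $C_1$, the matrix $T=HZH$ is spreading with probability at least $1/2$.*

*Proof.* The matrix $Z$ has the same law as $Z'\mathrm{diag}(\xi)$, with $Z'$ a random phased permutation and $\xi$ independent signs. Condition on $Z'$ and set $y_x=\sqrt N\,(HZ'|x\rangle\oplus H|x\rangle)$. These vectors are orthogonal, have squared norm $2N$, and have entries of modulus $1$.

The upper right block of $\sum_x\xi_xy_xy_x^\dagger$ is $NT$. Lemma 3.2, applied with $2s$, gives $\mathbb E\,\delta_s(T)\le Cn^2\sqrt{s/N}$. By Markov's inequality, with probability at least $1/2$,
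$$\sum_{s=1,2,4,\dots,N}\delta_s(T)\sqrt{N/s}\le4Cn^3.$$
Monotonicity of $\delta_s$ extends the bound to all $s$. ∎

Let $P_\lambda=\mathbb ER_\lambda(Z)$. This is the orthogonal projector onto the vectors fixed by all phased permutations. Put
$$t_0:=\lfloor cN/n^{24}\rfloor,$$
where $c$ is small enough that $3C_1c^{1/4}\le1/6$ and $(44c)^{1/8}\le1/6$.

**Lemma 4.4 (Contraction exponential in the level).** *If $T$ is spreading and $\lambda$ is balanced of level $1\le d\le t_0$, then $\|P_\lambda R_\lambda(T)P_\lambda\|\le2^{-d}$.*

*Proof.* Embed $R_\lambda$ in the mixed tensor space. Write $\mathbf T=T^{\otimes d}\otimes\bar T^{\otimes d}$ and $s=\lfloor3d/4\rfloor$. By Lemma 4.2,
$$\|P_\lambda R_\lambda(T)P_\lambda\|\le\|Q_s\mathbf TQ_s\|+2(44d/N)^{d/8}.$$
If $s=0$, the first term vanishes. Otherwise, assign each string with at most $s$ labels to one $s$-element set containing those labels. This splits $Q_s\mathbf TQ_s$ into a $\binom Ns\times\binom Ns$ array of blocks. Each block is a submatrix of a tensor product of $2d$ submatrices of $T$ or $\bar T$, each of size $s\times s$. So each block has norm at most $\delta_s(T)^{2d}$, and
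$$\|Q_s\mathbf TQ_s\|\le\binom Ns\delta_s(T)^{2d}\le\Big(\frac{4eN}{3d}\Big)^{3d/4}\Big(\frac{C_1n^6d}N\Big)^d\le\Big(3C_1n^6\,(d/N)^{1/4}\Big)^d.$$
By the choice of $c$, the total is at most $3\cdot6^{-d}\le2^{-d}$. ∎

**Proposition 4.5 (Base design).** *Suppose $t_0\ge1$ and $0<\delta<1/2$. For some $L=O(\log(N/\delta))$, the matrix $S$ in (1.1) is within total variation distance $\delta$ of an exact $t_0$-design.*

*Proof.* Write $S=Z_0T_1Z_2T_2\cdots T_LZ_{2L}$ with $T_u=HZ_{2u-1}H$. By Lemma 4.3 and Hoeffding's inequality, at least $L/4$ of the $T_u$ are spreading, except with probability $e^{-L/8}\le\delta/2$.

Condition on such a choice of $T_1,\dots,T_L$. The conditional law of $S$ is phase invariant, and
$$\mathbb ER_\lambda(S)=\prod_u\big(P_\lambda R_\lambda(T_u)P_\lambda\big).$$
On level $d\le t_0$ this has norm at most $2^{-dL/4}$. By (3.1), the sum in Lemma 4.1 is at most $\sum_{d\ge1}(N^42^{-L/4})^d\le\delta/2$.

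Round each of these conditional laws, and replace the remaining conditional laws by the Haar measure. A mixture of exact designs is exact. ∎

### 4.4 One small step

The next lemma places no direct restriction on the level of $\lambda$. The level may be far larger than the design order of $S$.

**Lemma 4.6 (Small-step contraction).** *Let $2\le p\le N$ be an integer and let $S$ be an exact $2p$-design. Let $\lambda$ be balanced, and suppose $0<\theta\le1$ and $\theta^2\kappa(\lambda)\le p$. Then*
$$\big\|\mathbb ER_\lambda\big(e^{i\theta SDS^\dagger}\big)\big\|\le\exp\big(-\theta^2\kappa(\lambda)/48\big).$$

*Proof.* Put $u=\theta^2\kappa(\lambda)/24$, so that $u\le p/24$. Let $X$ be the image of $\theta SDS^\dagger$ under the complexified Lie algebra representation. Then $X$ is Hermitian, and $R_\lambda(e^{i\theta SDS^\dagger})=e^{iX}$. The spectrum of $X$ does not depend on $S$. Let $\overline{\operatorname{tr}}$ denote the normalized trace.

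*Step 1: the Haar case.* If $S$ is Haar, Schur's lemma gives $\mathbb Ef(X)=\overline{\operatorname{tr}}f(X)\cdot I$ for every function $f$.

We have $\lambda_1-\lambda_N\le(2\sum_x\lambda_x^2)^{1/2}\le\sqrt{2N\kappa(\lambda)}$. Therefore
$$\frac{\theta a_{xy}}{2N}\le\frac{\sqrt2+1}2<\pi.$$
On $(0,\pi)$, the derivative of $\ln(\sin v/v)$ is $\cot v-1/v\le-v/3$. Since $a_{xy}\ge b_{xy}$, formulas (3.2) and (3.4) give
$$0<\overline{\operatorname{tr}}\,e^{iX}\le\exp\Big(-\frac{\theta^2}{24N^2}\sum_{x<y}(a_{xy}^2-b_{xy}^2)\Big)=e^{-u}. \tag{4.3}$$

Likewise, the derivative of $\ln\mathrm{sh}(v)$ is $\coth v-1/v\le v/3$ for all $v>0$. Hence $\overline{\operatorname{tr}}\,e^{zX}\le e^{z^2u}$ for all real $z$. Comparing with one term of the series for $\cosh$ gives
$$\eta:=\frac{\overline{\operatorname{tr}}X^{2p}}{(2p)!}\le\inf_{z>0}z^{-2p}e^{z^2u}=\Big(\frac{eu}p\Big)^p. \tag{4.4}$$

*Step 2: passing to the design.* Write $e^{ix}=\sum_{j<2p}(ix)^j/j!+g(x)$, where $|g(x)|\le x^{2p}/(2p)!$. The entries of $X^j$ have bidegree $(j,j)$ in $S$ and $\bar S$. So $\mathbb EX^j$ takes its Haar value for every $j\le2p$.

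For unit vectors $v,v'$, the spectral theorem and Cauchy–Schwarz give
$$\big|\mathbb E\langle v|g(X)|v'\rangle\big|\le\frac{\big(\mathbb E\langle v|X^{2p}|v\rangle\;\mathbb E\langle v'|X^{2p}|v'\rangle\big)^{1/2}}{(2p)!}=\eta.$$
This holds both for the design and for the Haar measure. Together with (4.3), it yields $\|\mathbb Ee^{iX}\|\le e^{-u}+2\eta$.

*Step 3: absorbing the remainder.* We may assume $u>0$. By (4.4) and $u\le p/24$,
$$\frac{4\eta\,e^u}u\le\frac{4e}p\Big(\frac e{24}\Big)^{p-1}e^{p/24}=\frac{96}p\Big(\frac{e^{25/24}}{24}\Big)^p\le48\cdot8^{-2}<1.$$
Thus $e^{-u}+2\eta\le e^{-u}(1+u/2)\le e^{-u/2}$. ∎

## 5 Proof of main results

### 5.1 Proof of Theorem 1.4

Assume that $n$ exceeds an absolute constant, so that $p:=\lfloor t_0/2\rfloor\ge2$. Smaller $n$ are treated in Appendix A. In (1.2), let $m$ be the least power of $4$ (allowing $m=1$) with
$$mp\ge4\min\{k,rN\}.$$
Let $j_*=\lceil\log_2k\rceil+1$ and $\ell=\lceil C\log(Nk/\epsilon)\rceil$. Then
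$$\sqrt m=O\Big(1+n^{12}\sqrt{\min\{k,rN\}/N}\Big).$$

The product contains $K=\ell(j_*+1)m$ copies of $S$. Choose $L$ from Proposition 4.5 with $\delta=\epsilon/(4K)$. Replacing each copy by an independent exact $t_0$-design changes the law of $V$ by at most $\epsilon/4$. Call the resulting unitary $V'$.

Fix $\lambda\in\Lambda_{k,r}$ of level $d$, and put $\theta_j=2^{-j}/\sqrt m$. By (3.4), $\theta_{j_*}^2\kappa(\lambda)\le1$. So there is a least $j\le j_*$ with $\theta_j^2\kappa(\lambda)\le p$. There are two cases.

- If $j=0$, then $m\theta_j^2\kappa(\lambda)=\kappa(\lambda)\ge d$.
- If $j>0$, then minimality gives $m\theta_j^2\kappa(\lambda)>mp/4\ge\min\{k,rN\}$.

In both cases $m\theta_j^2\kappa(\lambda)\ge\min\{d,rN\}$.

By independence, $\mathbb ER_\lambda(V')$ is the product of the averages of its factors. Apply Lemma 4.6 to the $\ell m$ factors at scale $j$, and bound all other factors by $1$. This gives
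$$\|\mathbb ER_\lambda(V')\|\le\exp\big(-\ell\min\{d,rN\}/48\big).$$
Using (3.1) for $d\le rN$ and (3.3) for $d>rN$,
$$\sum_{\lambda\in\Lambda_{k,r}}(\dim\lambda)^2\|\mathbb ER_\lambda(V')\|\le\sum_{d\ge1}\big(N^4e^{-\ell/48}\big)^d+\big((2k+1)^4e^{-\ell/48}\big)^{rN}\le\frac\epsilon4,$$
provided the constant in $\ell$ is large enough. By Lemma 4.1, $V$ is within total variation distance $\epsilon/2$ of an exact $(k,r)$-design.

Proposition A.2 gives a circuit with $\tilde O(\sqrt m)$ queries and gates. It cleanly implements a unitary $V_\pi$ that can be coupled to lie within $\epsilon$ of $V$, except with probability $\epsilon/2$. Composing the two couplings proves the theorem. ∎

### 5.2 Proof of Corollary 1.6

Let $U_0$ be an exact $(k,r)$-design. Independently, draw $E\in\mathrm U(N)$ with Haar density proportional to $|\operatorname{tr}(J^\dagger EJ)/r|^{2k}$.

The density of $U_0E$ at $W$ is proportional to $\mathbb E|\operatorname{tr}((U_0J)^\dagger WJ)|^{2k}$. By Definition 1.3 this is independent of $W$, so $U_0E$ is Haar. Multiply $E$ by a phase to obtain $E'$ with $\operatorname{tr}(J^\dagger E'J)\ge0$. Since $U_0$ is phase invariant, $U:=U_0E'$ is also Haar.

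The normalizing constant of the density of $E$ is the purity of the averaged $k$-copy Choi state of a Haar isometry. That state is supported on $\mathrm{Sym}^k(\mathbb C^{rN})$, so its purity is at least $(k+1)^{-rN}$. Hence
$$\Pr\big[\operatorname{tr}(J^\dagger E'J)\le(1-\delta)r\big]\le(k+1)^{rN}e^{-2k\delta}.$$
Outside this event, $\|(U-U_0)J\|_F^2=\|E'J-J\|_F^2\le2r\delta$.

Take $\delta=\epsilon^2/(8r)$, and take $k=\mathrm{poly}(N/\epsilon)$ large enough that the failure probability is at most $\epsilon/2$. Theorem 1.4 with error $\epsilon/2$ completes the proof. ∎

### 5.3 Proof of Theorem 1.5

We bound the information that $k$ Choi states carry about the oracle, first from below and then from above.

The Choi states may be mixed, so we work with a substitute. Let $\beta_\pi$ and $v_\pi$ be the top eigenvalue and a top eigenvector of $\rho_\pi$. Put $g_\pi=\max\{2\beta_\pi-1,0\}$ and
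$$\omega_\pi:=g_\pi\,|v_\pi\rangle\langle v_\pi|^{\otimes k}+(1-g_\pi)\,|\bot\rangle\langle\bot|,$$
where $|\bot\rangle$ is an extra orthogonal state. Let $\chi=\mathrm S(\mathbb E\omega_\pi)-\mathbb E\,\mathrm S(\omega_\pi)$ be the Holevo information.

**Step 1: $\chi$ is large.** Let $\sigma$ be the averaged $k$-copy Choi state of a Haar isometry. It passes $\lfloor k/2\rfloor$ disjoint swap tests with certainty. The state $\rho_\pi^{\otimes k}$ passes them with probability at most
$$\big((1+\beta_\pi)/2\big)^{k/3}\le e^{-k(1-\beta_\pi)/6}.$$
Thus $\mathbb E[1-e^{-k(1-\beta_\pi)/6}]\le1/16$.

Both $\rho_\pi^{\otimes k}$ and $\omega_\pi$ dominate $\min\{\beta_\pi^k,g_\pi\}\,|v_\pi\rangle\langle v_\pi|^{\otimes k}$. Therefore
$$\mathrm{TD}(\rho_\pi^{\otimes k},\omega_\pi)\le\min\{1,k(1-\beta_\pi)\}\le7\big(1-e^{-k(1-\beta_\pi)/6}\big).$$
It follows that $\mathrm{TD}(\mathbb E\omega_\pi,\sigma)\le1/2$.

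By Schur–Weyl duality and the hook-content formula, the nonzero eigenvalues of $\sigma$ are
$$\frac{k!}{r^k\prod_{(a,b)\in\mu}(N+b-a)},$$
where $\mu$ ranges over Young diagrams with $k$ boxes and at most $r$ rows. A column of height $h$ contributes at least $(N)_h\ge(N/e)^h$ to the product. Hence $\|\sigma\|\le e^{-B}$, where $B=k\ln\frac{rN}{ek}$.

Let $P$ project onto the eigenvalues of $\mathbb E\omega_\pi$ that exceed $4e^{-B}$. Its rank is at most $e^B/4$. So $\operatorname{tr}(P\sigma)\le1/4$, and $\operatorname{tr}(P\,\mathbb E\omega_\pi)\le3/4$. Consequently $\mathrm S(\mathbb E\omega_\pi)\ge(B-\ln4)/4$.

Also $\mathrm S(\omega_\pi)\le\ln2$. The hypotheses on $k$ give $B\ge9$ and $B\ge\frac k2\ln\frac{rN}k$. We conclude that
$$\chi\ge\frac B8\ge\frac k{16}\ln\frac{rN}k. \tag{5.1}$$

**Step 2: $\chi$ is controlled by transpositions.** For an index $j$ and distinct $x,x'\in[M]$, let $\pi'$ be $\pi$ with the values $\pi_j(x)$ and $\pi_j(x')$ exchanged. Write $\sum^*$ for $\frac2M\sum_j\sum_{x<x'}\mathbb E_\pi$. We claim that
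$$\chi\le\ln M\cdot{\sum}^*\,\mathrm{TD}(\omega_\pi,\omega_{\pi'}). \tag{5.2}$$

Apply the chain rule, revealing the permutations one at a time and the values of each in a uniformly random order. Suppose $\pi_j(x)$ is revealed when $h\ge2$ positions of $\pi_j$ remain. Condition on the past. Let $\omega_y$ and $\omega_{\ne y}$ be the average states given $\pi_j(x)=y$ and $\pi_j(x)\ne y$ respectively. By Lemma 3.3, this step contributes
$$\mathbb E_y\,\mathrm D\Big(\omega_y\,\Big\|\,\tfrac1h\omega_y+\big(1-\tfrac1h\big)\omega_{\ne y}\Big)\le\ln M\cdot\mathbb E_y\,\mathrm{TD}(\omega_y,\omega_{\ne y}).$$

Exchanging the value at $x$ with the value at a uniformly chosen other unrevealed position $x'$ couples the two conditional laws. So the last expectation is at most $\mathbb E\,\mathrm{TD}(\omega_\pi,\omega_{\pi'})$. After averaging over the order, $\{x,x'\}$ is a uniform pair. There are $M-1$ such steps for each $j$, and $(M-1)/\binom M2=2/M$. This proves (5.2).

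**Step 3: from $k$ copies to one.** Let $G=g_\pi|v_\pi\rangle\langle v_\pi|$ and define $G'$ likewise for $\pi'$. The matrix $G$ is the positive part of $2\rho_\pi-I$. Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm with the same constant, so $\|G-G'\|_F\le2\|\rho_\pi-\rho_{\pi'}\|_F$.

With $\tau^2=1-|\langle v_\pi|v_{\pi'}\rangle|^2$, we have $\|G-G'\|_F^2=(g_\pi-g_{\pi'})^2+2g_\pi g_{\pi'}\tau^2$. Therefore
$$\begin{aligned}\mathrm{TD}(\omega_\pi,\omega_{\pi'})&\le|g_\pi-g_{\pi'}|+\min\{g_\pi,g_{\pi'}\}\sqrt k\,\tau\\&\le\sqrt{1+k/2}\;\|G-G'\|_F\ \le\ 2\sqrt k\,\|\rho_\pi-\rho_{\pi'}\|_F.\end{aligned} \tag{5.3}$$

**Step 4: the total effect of transpositions.** Defer measurements, so that the circuit is a unitary $C_\pi$ whose output space is $\mathbb C^N\otimes\mathcal G$, with $\mathcal G$ discarded. Let $Y$ be $r^{-1/2}$ times the isometry that embeds the input and initializes the ancillas. The vectorization $\Psi_\pi$ of $C_\pi Y$ purifies $\rho_\pi$. Let $\gamma_\pi$ be its marginal on $\mathcal G$, and put $X_\pi=I_N\otimes\sqrt{\gamma_\pi}$. Then $\|X_\pi\|_F^2=N$, $\|Y\|_F^2=1$, and
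$$\big\|\operatorname{tr}_{\mathcal G}|\Psi_\pi-\Psi_{\pi'}\rangle\langle\Psi_\pi|\big\|_F=\|X_\pi(C_\pi-C_{\pi'})Y\|_F.$$
The pair $(\pi,\pi')$ is exchangeable. Hence
$$\mathbb E\|\rho_\pi-\rho_{\pi'}\|_F\le2\,\mathbb E\|X_\pi(C_\pi-C_{\pi'})Y\|_F.$$

Telescoping over the queries gives
$$X_\pi(C_\pi-C_{\pi'})Y=\sum_{t=1}^qX_t(\pi)\,\Delta_t\,Y_t(\pi').$$
Here $\|X_t(\pi)\|_F^2=N$, $\|Y_t(\pi')\|_F^2=1$, and $\Delta_t$ is the difference of the two query gates.

We have $\|\Delta_t\|\le2$ and $\Delta_t=P_{\rm out}\Delta_tP_{\rm in}$. For a forward query, $P_{\rm in}$ projects onto the labels $(j,x),(j,x')$, and $P_{\rm out}$ projects onto their images. For an inverse query the roles are exchanged. The set of images is the same under $\pi$ and $\pi'$. Thus
$$\|X_t(\pi)\Delta_tY_t(\pi')\|_F\le N^{-1/2}\|X_t(\pi)P_{\rm out}\|_F^2+N^{1/2}\|P_{\rm in}Y_t(\pi')\|_F^2.$$

Each of $\pi$ and $\pi'$ is uniform, and for a fixed oracle each label lies in $M-1$ pairs. So $\sum^*$ of each term on the right is at most $2\sqrt N$. Altogether,
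$${\sum}^*\|\rho_\pi-\rho_{\pi'}\|_F\le8q\sqrt N.$$
With (5.2) and (5.3), this gives $\chi\le16\,q\sqrt{kN}\ln M$. Comparing with (5.1) proves the theorem. ∎

### 5.4 Proof of Theorems 1.1 and 1.2

The acceptance probability of a $k$-use algorithm is a polynomial of total degree at most $2k$ in the entries of the unitary or isometry and their conjugates. This covers all the query types listed in the two theorems. An exact $(k,r)$-design therefore gives advantage zero. Applying Theorem 1.4 with error $\epsilon/(2k+1)$ and a hybrid argument proves the upper bounds.

For the lower bounds, let $k'=\min\{k,\lfloor rN/e^2\rfloor\}$. If $k'\ge9$, then $k'=\Omega(\min\{k,rN\})$, and Theorem 1.5 applies with $k'$. If $k'<9$, then $\min\{k,rN\}$ is bounded.

It remains to check that $q\ge1$ in all cases. If $q=0$, the Choi state is fixed and lies within $1/16$ of the maximally mixed state. Its purity is then at most $9/16$. Two copies fail the swap test with probability at least $7/32>1/16$, a contradiction. ∎

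## Appendix A. Implementing the ordered product

The following lemma is the truncated Dyson series method [BCC+15, LW18, KSB19]. Our Hamiltonian is piecewise constant, so there is no time discretization error.

**Lemma A.1.** *Let $b$ be a power of $2$, let $0<\theta\le1/b$, and put $A_a=S_aDS_a^\dagger$ for unitaries $S_1,\dots,S_b$. The ordered product $\prod_{a=1}^be^{i\theta A_a}$ can be implemented cleanly to error $\gamma$. The circuit uses $O(\log(1/\gamma))$ calls to $\sum_a|a\rangle\langle a|\otimes S_a$ and its inverse, and $\mathrm{poly}(n,\log b,\log(1/\gamma))$ further gates.*

*Proof.* Expanding each exponential gives the exact identity
$$\prod_{a=1}^be^{i\theta A_a}=\sum_{j\ge0}\frac{(ib\theta)^j}{j!}\;\mathbb E\big[A_{a_{(1)}}\cdots A_{a_{(j)}}\big],$$
where $a_{(1)}\le\dots\le a_{(j)}$ are $j$ independent uniform indices in sorted order. Also $D=\sum_{u=0}^{n-1}2^{u-n-1}\sigma^z_u$, and these weights sum to less than $1/2$.

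Truncate the series at $j=O(\log(1/\gamma))$. The result is a linear combination of unitaries with total weight at most $e^{1/2}<2$. Its coefficient state consists of $j$, the unsorted indices, and the Pauli labels, and it is easy to prepare. To apply the selected unitary, sort the indices into scratch space, apply the operators $S_a\sigma^z_uS_a^\dagger$ in order, and uncompute the sorting. Robust oblivious amplitude amplification [BCC+15] completes the implementation. ∎

**Proposition A.2.** *With the parameters of Section 5.1 and $M\in\{2,N\}$, there is a circuit with $\tilde O(\sqrt m)$ queries and gates that implements a unitary $V_\pi$ cleanly to error $\epsilon$ for every oracle $\pi$. A random $V_\pi$ can be coupled to $V$ so that $\|V_\pi-V\|\le\epsilon$ except with probability $\epsilon/2$.*

*Proof.* Use disjoint oracle indices for the different random objects.

If $M=N$, the permutations are given, and one bit of $\pi_j(1)$ supplies a uniform bit for each fresh index $j$.

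If $M=2$, the bits are given, and we obtain each permutation by the Thorp shuffle. One round maps $(u,y)\in\{0,1\}\times\{0,1\}^{n-1}$ to $(y,u\oplus f(y))$ for a fresh random $f$, so it costs one query. Morris [Mor13] proved that this shuffle has total variation mixing time $O(n^3)$. Thus $O(n^3\log(KL/\epsilon))$ rounds bring all the permutations jointly within $\epsilon/2$ of uniform.

Truncate every phase, including $\zeta$, to $O(\log(KL/\epsilon))$ binary digits, and read those digits from the oracle. Let $V_\pi$ be (1.2) with these permutations and phases. Since $\|e^{i\theta A}-e^{i\theta A'}\|\le\theta\|A-A'\|$, the truncation changes the product by at most $\epsilon$.

The operator $\sum_a|a\rangle\langle a|\otimes S_a$ now costs $\tilde O(1)$ queries and gates, because $a$ enters only as part of the oracle index. Divide (1.2) into $\ell(j_*+1)\sqrt m$ segments of $b=\sqrt m$ factors each. Apply Lemma A.1 to every segment with $\gamma=\epsilon/K$. ∎

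Finally, suppose that $n$ is bounded by an absolute constant. In the Hurwitz parametrization [ZK94], a Haar unitary is a product of $O(1)$ rotations and phases with independent angles. Each angle is an elementary Hölder-continuous function of a uniform number. Read $O(\log(1/\epsilon))$ digits of each number from the oracle, compute the angles, apply the rotations and uncompute. This proves Theorem 1.4 in the remaining case, with $U$ exactly Haar.
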